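# Nested oracles with on-demand accuracy: the black-box exponent of jointly convex $T$-stage programs with log-concave noise is $2-2^{2-T}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic programs with a fixed number $T$ of stages, compact convex decision sets, and independent log-concave noise vectors. The cost is jointly convex in decisions and noise, Lipschitz in the noise, and of bounded oscillation in the decisions. The main example is multistage linear programming with fixed complete recourse and Gaussian right-hand sides. We show that a $\delta$-optimal first-stage decision can be found, with high probability, from about $\delta^{-(2-2^{2-T})}$ evaluations of the cost. The omitted factor is polynomial in the decision dimension and in $\log(1/\delta)$, with degree proportional to $T$. No smoothness or growth condition is needed. The exponent is optimal among randomized black-box methods with polynomial dependence on the dimension, even for linear programs with stagewise independent Gaussian right-hand sides. It equals $3/2$ for three stages and $7/4$ for four, and it is always below the exponent $2$ needed in the worst case for one accurate evaluation of the objective. The method uses a form of on-demand accuracy that is preserved both by partial minimization and by expectation.

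**Keywords:** on-demand accuracy, inexact oracles, multistage stochastic programming, oracle complexity, multilevel Monte Carlo.

## 1. Introduction

This work deals with the problem

$$f_*:=\min_{x_1\in\mathcal X_1}\mathbb E_{\xi_1}\ \min_{x_2\in\mathcal X_2}\mathbb E_{\xi_2}\ \cdots\ \min_{x_S\in\mathcal X_S}\mathbb E_{\xi_S}\ F(x_1,\xi_1,\dots,x_S,\xi_S), \tag{1}$$

where the random vector $\xi_t\in\Re^m$ is observed after the decision $x_t\in\Re^n$. A last recourse decision is hidden in $F$, so there are $T:=S+1$ stages. Evaluating $F$ means solving the recourse subproblems along one scenario. We ask how many evaluations are needed to find a *$\delta$-solution*, that is, a first-stage decision whose expected cost is within $\delta$ of $f_*$.

Oliveira and Sagastizábal [OS14] proposed to save such work by requesting accuracy only at points that reach a descent target. They proved that level methods [LNN95] retain the order of their iteration bounds with these *oracles with on-demand accuracy*. On two-stage linear programs with normal right-hand sides, their methods were faster than those of [ZPR00] and [Fáb00], whose oracles eventually become accurate at every point. Their analysis counts iterations and does not cover the work inside the oracle. That work matters most when there are several stages, because the oracle of one stage is then an optimization method for the next.

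The known estimates for (1) are of three kinds.

- Nested sampling [SN05, Sha06] and dynamic stochastic approximation [LZ21] use on the order of $\delta^{-2(T-1)}$ scenarios for general convex costs; see also [SS12].
- Dual dynamic programming depends mildly on $T$, but its exponent of $1/\delta$ grows with $n$ [Lan22].
- Multilevel Monte Carlo [Hei01, Gil08] computes repeatedly nested expectations with an exponent equal or close to $2$ [SW23].

For two stages, the work of sampled decomposition methods is analyzed in [PS20] and [BLZ23]. Rates better than Monte Carlo are known in special two-stage situations, such as the newsvendor problem with regular demand [LPU15, CM24] and integrands of low effective dimension [HLR13]. For $T\ge3$ and the class treated here, we know of no published bound that is polynomial in the dimensions and has an exponent below $2$.

We determine the exponent when $F$ is jointly convex and Lipschitz in the noise, and the $\xi_t$ are independent and log-concave (Assumption 2.1). Let

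$$\alpha_T:=2-2^{2-T}.$$

Theorem 4.4 shows that a $\delta$-solution is found with probability at least $2/3$ after

$$C_T\,(n\ell)^{22(T-1)}\,(1+\sigma/\delta)^{\alpha_T}$$

evaluations of $F$. Here $\sigma$ measures the effect of the noise on the cost, and $\ell$ is a logarithmic factor. Theorem 5.3 shows that, for $\sigma=1$ and small $\delta$, every randomized black-box method needs $\delta^{-\alpha_T}$ evaluations in the worst case, up to logarithms. The hard problems are linear programs with Gaussian right-hand sides and $n,m=O(T\log(1/\delta))$. Our contribution concerns $T\ge3$; the two-stage case only starts the induction.

**Table 1.** Exponent of $1/\delta$ for a fixed number of stages.

| Stages | 2 | 3 | 4 | 5 | $T$ |
|---|---|---|---|---|---|
| Nested sampling, general noise | 2 | 4 | 6 | 8 | $2(T-1)$ |
| Optimal under Assumption 2.1 | 1 | 3/2 | 7/4 | 15/8 | $2-2^{2-T}$ |

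The exponent comes from a square-root rule. Ignoring logarithms, a stage asked for accuracy $\epsilon$ draws $1/\epsilon$ samples, and for most of them it asks the next stage only for accuracy $\sqrt\epsilon$. A few more accurate requests remove the bias. Adding a stage therefore changes the exponent from $\alpha$ to $1+\alpha/2$. Allowing rough answers at poor points is essential, since a single uniformly accurate answer can already cost $\delta^{-2}$ evaluations, up to logarithms (Proposition 5.4).

Section 2 gives the assumptions, the oracle, and a variance estimate. Section 3 shows how to minimize with such an oracle. Section 4 nests the oracles and proves the upper bound. The lower bounds are in Section 5, and Section 6 closes with some comments.

We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms, and $e_i$ for the coordinate vectors. The letters $C,c$ denote positive absolute constants, and $C_T,c_T$ denote positive constants depending only on $T$. Their values may change between lines.

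## 2. Oracles with on-demand accuracy for differences

The *Poincaré constant* of a random vector $\xi$ is the least $C_P$ such that $\operatorname{Var}v(\xi)\le C_P\,\mathbb E|\nabla v(\xi)|^2$ for all Lipschitz $v$. It equals $1$ for a standard normal vector. It is at most $C\log(2m)$ for any log-concave vector with identity covariance [Kla23].

**Assumption 2.1.**

1. *The sets $\mathcal X_t\subset\Re^n$ are known, compact and convex, with nonempty interior.*
2. *The vectors $\xi_t\in\Re^m$ are independent and can be sampled. They have log-concave densities and Poincaré constants at most $C_P$.*
3. *The function $F$ is finite, continuous and jointly convex on $\prod_t(\mathcal X_t\times\Re^m)$, and $L$-Lipschitz in each $\xi_t$.*
4. *Changing one decision $x_t$ changes $F$ by at most $V$.*

*The positive numbers $V$ and $\sigma:=L\sqrt{C_P}$ are known.*

The logarithmic factor used throughout is

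$$\ell(\epsilon):=\log\big(3n(1+(V+\sigma)/\epsilon)\big)\ge1 .$$

**Example 2.2** (Multistage linear programs with fixed recourse). Let

$$P_t(z):=\min\{\langle q_t,y\rangle: W_ty=z,\ y\ge0\}=\max\{\langle u,z\rangle: W_t^\top u\le q_t\},$$

where the dual feasible sets are nonempty and bounded, so that the recourse is complete. Take

$$F:=\sum_{t=1}^S\Big[\langle c_t,x_t\rangle+P_t(h_t-A_tx_t-B_tx_{t+1})\Big],\qquad B_S:=0,$$

where $h_t$ is an affine function of $(\xi_1,\dots,\xi_t)$ and all other data are deterministic. Items 3 and 4 then hold. Standard normal innovations $\xi_t$ produce any jointly Gaussian process $(h_t)$. The problem is *stagewise independent* if each $h_t$ depends only on $\xi_t$. For $S=1$, this is the two-stage model underlying the experiments in [OS14]. □

For a history $p=(x_1,\xi_1,\dots,x_{t-1},\xi_{t-1})$, define backwards

$$Q_S:=F,\qquad f_t(p,x_t):=\mathbb E\,Q_t(p,x_t,\xi_t),\qquad Q_{t-1}(p):=\min_{x_t\in\mathcal X_t}f_t(p,x_t). \tag{2}$$

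Both operations preserve items 3 and 4. The first-stage objective is $f:=f_1$.

For a convex function $\varphi$ and two points of its domain, let

$$J_\varphi(p,q):=\varphi(p)+\varphi(q)-2\varphi\big(\tfrac{p+q}2\big)\ge0 .$$

A number $d$ is an *$\epsilon$-estimate* for $\varphi$ at $(p,q)$ if

$$\big|d-(\varphi(p)-\varphi(q))\big|\le\sqrt{\epsilon\,(\epsilon+J_\varphi(p,q))}. \tag{3}$$

The right-hand side is at most $\epsilon+J_\varphi(p,q)/2$.

An *oracle* for $\varphi$ is a randomized procedure that, given $p$, $q$ and $\epsilon>0$, returns an $\epsilon$-estimate with probability at least $2/3$. The $\epsilon$-estimates form an interval. Hence the median of $C\log(3/\beta)$ independent calls is an $\epsilon$-estimate with probability at least $1-\beta$. We call this *amplification*.

Condition (3) is a form of on-demand accuracy. Suppose that both $p$ and $q$ reach a descent target lying within $\Delta$ of $\min\varphi$. Then $J_\varphi(p,q)\le2\Delta$, and for $\kappa\in(0,1]$ the choice $\epsilon=\kappa^2\Delta/3$ gives an error of at most $\kappa\Delta$. This is the accuracy rule of the partly asymptotically exact oracle in [OS14]. At other points the answer may be rough. Unlike that oracle, ours returns a difference of values, allows errors of both signs, and gives no subgradient.

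Log-concavity is used only in the next lemma. Its conclusion is what statisticians call a Bernstein condition [BM06]. The proof uses the classical $L^2$ method for variance inequalities; see [BL76, CFM04].

**Lemma 2.3.** *Let $\xi$ have a log-concave density and Poincaré constant at most $C_P$. Let $G:[0,1]\times\Re^m\to\Re$ be continuous, jointly convex, and $L$-Lipschitz in its second argument. Write $G_s:=G(s,\xi)$, $\sigma:=L\sqrt{C_P}$ and $J:=\mathbb E[G_0+G_1-2G_{1/2}]$. Then*

$$\operatorname{Var}(G_1-G_0)\le98\,\sigma J .$$

*Proof.* We first reduce to smooth data. Add to $\xi$ an independent $N(0,\tau^2I)$ vector. The resulting density is smooth, positive and log-concave, with Poincaré constant at most $C_P+\tau^2$. Replace $G$ by the average of $G(\tau+(1-2\tau)s+\tau u,\ \cdot+\tau w)$ against a smooth density in $(u,w)$ with compact support in the open unit ball. This preserves convexity and the Lipschitz bound. Both sides of the claimed inequality converge as $\tau\downarrow0$, by dominated convergence. We may thus assume that $G$ is smooth and that the density is $e^{-U}$, with $U$ smooth and convex.

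Below, gradients are taken in $\xi$, and $\|\cdot\|$ is the $L^2$ norm for the law of $\xi$. For $\psi\in C_c^\infty(\Re^m)$, put $\mathcal L\psi:=\Delta\psi-\langle\nabla U,\nabla\psi\rangle$. Integration by parts gives, for smooth $v$,

$$\mathbb E[v\,\mathcal L\psi]=-\mathbb E\langle\nabla v,\nabla\psi\rangle,\qquad \|\mathcal L\psi\|^2=\|\nabla^2\psi\|^2+\mathbb E\langle\nabla^2U\nabla\psi,\nabla\psi\rangle, \tag{4}$$

where matrices carry the Frobenius norm. The second identity yields $\|\nabla^2\psi\|\le\|\mathcal L\psi\|$. The first, with $v=\psi-\mathbb E\psi$ and the Poincaré inequality, yields $\|\nabla\psi\|\le\sqrt{C_P}\|\mathcal L\psi\|$. Taking $v=\langle\nabla G,\nabla\psi\rangle$ in (4), we obtain

$$\mathbb E\langle\nabla^2G\nabla\psi,\nabla\psi\rangle\le L\|\nabla\psi\|\big(\|\mathcal L\psi\|+\|\nabla^2\psi\|\big)\le2\sigma\|\mathcal L\psi\|^2 .$$

Joint convexity gives $\langle\nabla\partial_sG,\nabla\psi\rangle^2\le\partial_s^2G\,\langle\nabla^2G\nabla\psi,\nabla\psi\rangle$. By (4) and the Cauchy–Schwarz inequality,

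$$\big(\mathbb E[\partial_sG\,\mathcal L\psi]\big)^2\le2\sigma\,\mathbb E[\partial_s^2G]\,\|\mathcal L\psi\|^2 .$$

The functions $\mathcal L\psi$ are dense in the mean-zero subspace of $L^2$ [CFM04]. For $s\in[1/3,2/3]$, the derivative $\partial_sG$ lies between two difference quotients and so belongs to $L^2$. Therefore $\operatorname{Var}(\partial_sG)\le2\sigma\,\mathbb E\,\partial_s^2G$ for these $s$. Since $J=\mathbb E\int_0^1\min\{s,1-s\}\,\partial_s^2G\,ds$, it follows that

$$\operatorname{Var}(G_{2/3}-G_{1/3})\le\frac13\int_{1/3}^{2/3}\operatorname{Var}(\partial_sG)\,ds\le2\sigma J .$$

To reach the ends of the interval, write

$$G_1-G_0=3(G_{2/3}-G_{1/3})+B_1-B_0,$$

with $B_0:=G_0-2G_{1/3}+G_{2/3}$ and $B_1:=G_1-2G_{2/3}+G_{1/3}$. These two functions are nonnegative and $4L$-Lipschitz, and $\mathbb EB_0+\mathbb EB_1\le J$. For either of them, the Poincaré and Markov inequalities give

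$$\operatorname{Var}\big((B-4\sigma)_+\big)\le16\sigma^2\,\mathbb P(B>4\sigma)\le4\sigma\,\mathbb EB .$$

Also $\operatorname{Var}(\min\{B,4\sigma\})\le4\sigma\,\mathbb EB$, so $B$ has standard deviation at most $4\sqrt{\sigma\,\mathbb EB}$. The standard deviation of $G_1-G_0$ is thus at most $3\sqrt{2\sigma J}+4\sqrt{2\sigma J}$. □

## 3. Minimization with on-demand accuracy

In this section $\mathcal X$ is one of the sets $\mathcal X_t$, and $\varphi$ is a continuous convex function on $\mathcal X$ with oscillation at most $V$ and minimum $\varphi_*$. To preserve the exponent, the number of oracle calls must be polylogarithmic in $1/\delta$, and the requested accuracy must be nearly proportional to $\delta$. The iteration bounds available for level methods are too large for this purpose, so we localize a level set with ellipsoids.

### 3.1. Theoretical development

Cuts are obtained from finite differences at a random point, as in [LSV18]. We control the *relative* variation of the slopes, so that $V$ enters only through a logarithm.

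**Lemma 3.1.** *Let $\varphi$ be convex on $[-2r,2r]^n$, with oscillation at most $V$. Take $h\in(0,r/2]$, $\theta\in(0,1]$ and $\tau>0$, and put $\lambda:=\log(1+V/(r\tau))$. Let $z$ be uniform on $[-r/2,r/2]^n$. Outside an event of probability at most $4nh\lambda/(r\theta)$, the gradient $g:=\nabla\varphi(z)$ exists and has the following property. If each $d_i$ is an $(h\theta\tau)$-estimate at $(z+he_i,z)$, then $\hat g:=(d_1,\dots,d_n)/h$ satisfies*

$$|\hat g-g|\le\theta\big(2|g|+3\sqrt n\,\tau\big). \tag{5}$$

*Proof.* The gradient exists almost surely. Fix $i$ and all coordinates of $z$ other than $z_i$. Let $\chi(s)$ be the right derivative of $\varphi$ along the $i$-th coordinate. It is nondecreasing, and $|\chi|\le V/r$ on $[-r,r]$. Put $w_i:=\chi(z_i+h)-\chi(z_i)$, and note that $\chi(z_i)=g_i$.

Let $\Psi(v):=\int_0^v(|u|+\tau)^{-1}du$. Then $|\Psi\circ\chi|\le\lambda$ on $[-r,r]$. Integrating over $z_i$ leaves only two boundary intervals of length $h$, so

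$$\mathbb E\big[\Psi(\chi(z_i+h))-\Psi(\chi(z_i))\big]\le2h\lambda/r .$$

The expression in brackets is nonnegative, and it is at least $\theta/2$ whenever $w_i>\theta(|g_i|+\tau)$. By Markov's inequality and a union bound, $w_i\le\theta(|g_i|+\tau)$ for all $i$, outside an event of the stated probability.

By convexity, $\varphi(z+he_i)-\varphi(z)\in[hg_i,h(g_i+w_i)]$ and $J_\varphi(z+he_i,z)\le hw_i/2$. Hence (3) gives $|\hat g_i-g_i|\le2w_i+\theta\tau\le\theta(2|g_i|+3\tau)$, which implies (5). □

We use two standard facts; see [GLS88, Chs. 3 and 4]. First, $\mathcal X$ lies in an ellipsoid of volume at most $(2n)^{2n}\operatorname{vol}\mathcal X$. Second, for $a\ne0$ the set

$$\{u:\ |u|\le1,\ \langle a,u\rangle\le|a|/(2n)\} \tag{6}$$

lies in an explicit ellipsoid whose volume is at most $e^{-c/n}$ times that of the unit ball.

**Algorithm 3.2.** *Localization with On-demand Accuracy*

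**Step 0** (initialization). Given $\delta>0$, set $K:=\lceil Cn^2\ell(\delta)\rceil$ with $C$ sufficiently large, and

$$r:=\frac1{8n^2},\quad\theta:=\frac1{64n},\quad\tau:=\frac{\delta}{12n},\quad h:=\frac{r\theta}{200\,nK(1+\lambda)},$$

where $\lambda$ is as in Lemma 3.1. Start from an ellipsoid containing $\mathcal X$ as above.

**Step 1** (feasibility cut). Use affine coordinates in which the current ellipsoid is the unit ball. If one of the points $\pm e_i/(4n)$ is outside $\mathcal X$, let $a$ be an outer normal separating it from $\mathcal X$, and go to Step 4.

**Step 2** (oracle calls). Draw $z$ uniformly from $[-r/2,r/2]^n$ and compute $\hat g$ as in Lemma 3.1. Amplify each estimate to failure probability $1/(50nK)$.

**Step 3** (stopping test). If $|\hat g|\le\delta/4$, return $z$. Otherwise set $a:=\hat g$.

**Step 4** (update). Pass to the smaller ellipsoid containing (6). If $K$ updates have been made, return any point of $\mathcal X$. Otherwise go to Step 1. □

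### 3.2. Convergence analysis

**Proposition 3.3.** *Given an oracle for $\varphi$, Algorithm 3.2 returns $x\in\mathcal X$ with $\varphi(x)\le\varphi_*+\delta$ with probability at least $24/25$. Writing $\ell=\ell(\delta)$, it makes at most $Cn^3\ell^2$ oracle calls, each with parameter $\epsilon\ge\delta/(Cn^8\ell^2)$.*

*Proof.* The bounds on the calls follow from Step 0, because $1+\lambda$ and $\log(nK)$ are at most $C\ell$.

When Step 2 is reached, $\mathcal X$ contains the points $\pm e_i/(4n)$ and hence the cube $[-2r,2r]^n$. Apply Lemma 3.1 conditionally at each iteration. With probability at least $1-1/50-1/50$, inequality (5) holds at every execution of Step 2. We argue on this event. Since $3\sqrt n\tau\le\delta/4$ and $|g|\le|\hat g|+|\hat g-g|$,

$$|\hat g-g|\le\frac{\theta}{1-2\theta}\Big(2|\hat g|+\frac\delta4\Big)\le\frac{\max\{|\hat g|,\delta/4\}}{16n}. \tag{7}$$

We claim that every ellipsoid contains the level set

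$$\mathbb X:=\{x\in\mathcal X:\ \varphi(x)\le\varphi_*+\delta/(16n)\}.$$

A cut from Step 1 removes no point of $\mathcal X$, because $\langle a,\cdot\rangle\le|a|/(4n)$ on $\mathcal X$. Consider a cut from Step 3, and let $u\in\mathcal X$ be a point of the unit ball outside (6). We have $|z|\le1/(16n)$ and $|u-z|\le2$. Thus, by (7),

$$\varphi(u)-\varphi(z)\ge\langle g,u-z\rangle\ge|\hat g|\Big(\frac1{2n}-\frac1{16n}-\frac2{16n}\Big)>\frac\delta{16n}.$$

So $u\notin\mathbb X$, and the claim follows.

Shrinking $\mathcal X$ towards a minimizer shows that $\operatorname{vol}\mathbb X\ge(1+16nV/\delta)^{-n}\operatorname{vol}\mathcal X$. After $K$ updates the ellipsoid would have a smaller volume. The algorithm therefore stops at Step 3. At that iteration (7) gives $|g|\le\delta/2$, and a minimizer lies in the unit ball. Consequently $\varphi(z)-\varphi_*\le2|g|\le\delta$. □

## 4. Nesting the oracles

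Assumption 2.1 is in force in this section. An oracle has *type $(k,\alpha)$* if, for every $\epsilon>0$, a call makes at most

$$C_T\,(n\ell(\epsilon))^k\,(1+\sigma/\epsilon)^\alpha$$

evaluations of $F$. We only use $0\le k\le22T$ and $0\le\alpha\le2$. The two operations in (2) are treated in turn.

### 4.1. Passing through a decision

**Proposition 4.1.** *Suppose that $f_t$ has an oracle of type $(k,\alpha)$. Then Algorithm 3.2, applied to $f_t(p,\cdot)$ with tolerance $\delta$, makes at most $C_T(n\ell(\delta))^{k+19}(1+\sigma/\delta)^\alpha$ evaluations of $F$. If $t\ge2$, then $Q_{t-1}$ has an oracle of type $(k+19,\alpha)$.*

*Proof.* Let $\ell=\ell(\delta)$. The parameter $\epsilon$ in Proposition 3.3 satisfies $\ell(\epsilon)\le C\ell$ and $(1+\sigma/\epsilon)^\alpha\le Cn^{16}\ell^4(1+\sigma/\delta)^\alpha$. Multiplying by the number of calls proves the first assertion.

For the second, let $p$, $q$ and $\epsilon$ be given. Run Algorithm 3.2 with tolerance $\epsilon/4$ on $f_t(p,\cdot)$ and on $f_t(q,\cdot)$, obtaining $y_p$ and $y_q$. Return an $(\epsilon/4)$-estimate $d$ for $f_t$ at $((p,y_p),(q,y_q))$, amplified to failure probability $1/10$.

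All three operations succeed with probability at least $2/3$. Suppose that they do. The value of $f_t$ at the midpoint of $(p,y_p)$ and $(q,y_q)$ is at least $Q_{t-1}((p+q)/2)$. Therefore

$$J_{f_t}\big((p,y_p),(q,y_q)\big)\le J+\epsilon/2,\qquad\text{where }J:=J_{Q_{t-1}}(p,q).$$

It follows that

$$\big|d-(Q_{t-1}(p)-Q_{t-1}(q))\big|\le\frac\epsilon4+\sqrt{\frac\epsilon4\Big(\frac{3\epsilon}4+J\Big)}\le\sqrt{\epsilon(\epsilon+J)} .$$

The cost is bounded by the first assertion. □

### 4.2. Passing through an expectation

The next oracle is a multilevel estimator [Hei01, Gil08] whose levels are the accuracies requested from the following stage.

**Inexact Oracle 4.2** (Square-root strategy).

**Step 0** (accuracy levels). Two points $p,q$ in the domain of $f_t$ and $\epsilon>0$ are given. Set $\epsilon_i:=2^i\epsilon/20$. Let $I\ge0$ be the least integer with $4^I\epsilon_0\ge\sigma$, and put $N_i:=121(I+1)4^i$ for $0\le i\le I$.

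**Step 1** (requests to the next stage). Denote by $D_i(\xi)$ the output of the oracle for $Q_t$ at $((p,\xi),(q,\xi))$ with parameter $\epsilon_i$, amplified to failure probability $1/(20\sum_jN_j)$.

**Step 2** (evaluation). Draw independent copies $\xi^{ij}$ of $\xi_t$. Using fresh randomness for every call, return

$$d:=\frac1{N_I}\sum_{j=1}^{N_I}D_I(\xi^{Ij})+\sum_{i=0}^{I-1}\frac1{N_i}\sum_{j=1}^{N_i}\big(D_i(\xi^{ij})-D_{i+1}(\xi^{ij})\big).\qquad\square$$

When $\epsilon\le\sigma$, the coarsest accuracy $\epsilon_I$ is of order $\sqrt{\sigma\epsilon}$, and most of the samples are used at that level.

**Proposition 4.3.** *If $Q_t$ has an oracle of type $(k,\alpha)$, then Inexact Oracle 4.2 is an oracle for $f_t$ of type $(k+3,\,1+\alpha/2)$.*

*Proof.* Put

$$Z(\xi):=Q_t(p,\xi)-Q_t(q,\xi),\qquad J(\xi):=J_{Q_t}\big((p,\xi),(q,\xi)\big).$$

Then $\mathbb EZ=f_t(p)-f_t(q)$, and $\bar J:=\mathbb EJ(\xi_t)$ equals $J_{f_t}(p,q)$. Let $w:=\epsilon_0(\epsilon_0+\bar J)$.

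For the analysis, replace each output $D_i(\xi)$ by the nearest $\epsilon_i$-estimate, written $Z(\xi)+\eta_i$. Call the resulting estimator $\tilde d$. There are at most $2\sum_jN_j$ outputs, so $d=\tilde d$ with probability at least $9/10$. By (3),

$$\mathbb E\eta_i^2\le\epsilon_i(\epsilon_i+\bar J)\le4^iw .$$

The expectations in $\tilde d$ telescope to $\mathbb EZ+\mathbb E\eta_0$. Hence the squared bias is at most $w$.

A correction term at level $i<I$ equals $\eta_i-\eta_{i+1}$, so its variance is at most $9\cdot4^iw$. For the first sum, apply Lemma 2.3 to $G(s,\xi)=Q_t(q+s(p-q),\xi)$. This gives

$$\operatorname{Var}Z\le98\sigma\bar J\le98\cdot4^Iw,$$

and so $\operatorname{Var}(Z+\eta_I)\le121\cdot4^Iw$. The summands are independent, and the choice of $N_i$ yields $\operatorname{Var}\tilde d\le w$. Thus

$$\mathbb E(\tilde d-\mathbb EZ)^2\le2w\le\epsilon(\epsilon+\bar J)/10 .$$

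By Markov's inequality, $d$ is an $\epsilon$-estimate with probability at least $8/10$.

It remains to count evaluations. Write $\ell=\ell(\epsilon)$. We have $4^I\le1+80\sigma/\epsilon$. The number $I+1$, the amplification factor, and each $\ell(\epsilon_i)$ are at most $C\ell$. Moreover, $1+\sigma/\epsilon_i\le2\cdot4^I2^{-i}$. Since $\alpha\le2$, the cost is at most

$$C_T(n\ell)^k\ell^2\sum_{i=0}^I4^i\big(4^I2^{-i}\big)^\alpha\le C_T(n\ell)^k\ell^3\,(4^I)^{1+\alpha/2}.\qquad\square$$

### 4.3. Complexity estimate

**Theorem 4.4.** *Let $T\ge2$, suppose that Assumption 2.1 holds, and take $\delta>0$ and $\beta\in(0,1)$. There is a randomized method that returns $x\in\mathcal X_1$ with $f(x)\le f_*+\delta$ with probability at least $1-\beta$, and that evaluates $F$ at most*

$$C_T\,\big(n\ell(\delta)\big)^{22(T-1)}\,\log^3(3/\beta)\,\Big(1+\frac\sigma\delta\Big)^{2-2^{2-T}}$$

*times. It uses no subgradients.*

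*Proof.* Two evaluations give an exact oracle for $Q_S=F$, of type $(0,0)$. Apply Propositions 4.3 and 4.1 alternately. Starting from $0$, $S$ iterations of $\alpha\mapsto1+\alpha/2$ give $2-2^{1-S}=\alpha_T$. Hence $f$ has an oracle of type $(22S-19,\alpha_T)$.

Run Algorithm 3.2 on $f$ independently $R:=\lceil\log(2/\beta)\rceil$ times, with tolerance $\epsilon:=\delta/10$. Let $y_1,\dots,y_R$ be the outputs, and put $\Delta_j:=f(y_j)-f_*$. With probability at least $1-\beta/2$, some index $j_*$ has $\Delta_{j_*}\le\epsilon$.

Compute $\epsilon$-estimates $d_{jk}$ for $f$ at all pairs $(y_j,y_k)$, each with failure probability $\beta/(2R^2)$. Return the point $y_j$ for which $\max_kd_{jk}$ is smallest. Since $J_f(y_j,y_k)\le\Delta_j+\Delta_k$, correct estimates satisfy

$$\tfrac12\Delta_j-\tfrac32\Delta_k-\epsilon\le d_{jk}\le\tfrac32\Delta_j+\epsilon .$$

For the selected index $j$, we obtain

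$$\tfrac12\Delta_j-\tfrac52\epsilon\le d_{jj_*}\le\max_kd_{j_*k}\le\tfrac52\epsilon .$$

Thus $\Delta_j\le\delta$. The cost of the $R$ runs is bounded by Proposition 4.1, and the selection takes at most $C\log^3(3/\beta)$ oracle calls. □

The method can be restarted at each stage from the observed history. Summing the expected errors in (2) shows that the resulting nonanticipative policy has expected cost at most $f_*+S(\delta+\beta V)$.

## 5. Optimality of the exponent

A *black-box method* knows the sets $\mathcal X_t$ and the law of the noise. It may adaptively choose any point in the domain of $F$, including the noise coordinates. It then receives the value of $F$ and one subgradient with respect to all variables, and it must succeed for every valid choice of subgradients. The model therefore allows importance sampling, quasi-Monte Carlo rules, and the reuse of dual solutions across scenarios as in [OS14, Oracle 2.4].

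### 5.1. A family of linear programs

Let $\mathcal X_t=[-1,1]$, and let each $\xi_t$ be standard normal in $\Re^m$. For any vector $z$, denote by $j(z)$ its sign pattern, with $\operatorname{sign}0=1$, and put $\rho(z):=\min_i|z_i|$. The pattern $j(\xi_t)$ is uniform and independent of $\rho(\xi_t)$, and the density of $\rho(\xi_t)$ is at most $m$. The function

$$|z|_1-\rho(z)=\max_i\sum_{k\ne i}|z_k|$$

is convex.

Consider the tree whose nodes at depth $t\le S$ are the sequences of $t$ sign patterns in $\{\pm1\}^m$. Each node $v$ carries a label $b(v)\in\{\pm1\}$. For $0<a\le1/(24m)$, set

$$a_S:=a,\qquad a_t:=a_{t+1}^2\quad(t<S),\qquad\pi_t:=12\,m\,a_t\le\tfrac12 .$$

With $\xi=(\xi_1,\dots,\xi_S)$, define $F:=H+\sum_{t<S}G_t$, where

$$\begin{aligned}
H(x_S,\xi)&:=|\xi|_1+\max\big\{-a\,b(j(\xi))\,x_S,\ \ a-\rho(\xi)\big\},\\
G_t(x_t,x_{t+1},\xi_t)&:=|\xi_t|_1+\max\big\{a_t(|x_{t+1}-x_t|-1),\ \ 3a-\rho(\xi_t)\big\}.
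\end{aligned}\tag{8}$$

The second term in each maximum removes the dependence on the decisions when the noise is close to the boundary of an orthant.

The functions $G_t$ are convex and polyhedral. For $j\ne j(\xi)$ we have $\langle j,\xi\rangle\le|\xi|_1-2\rho(\xi)$. Hence, for $|x_S|\le1$,

$$H=\max\Big\{\max_j\big(\langle j,\xi\rangle-a\,b(j)x_S\big),\ \ a+|\xi|_1-\rho(\xi)\Big\},$$

so $H$ is convex and polyhedral too. A maximum of finitely many affine functions of $(x,\xi)$ is the support function of a polytope evaluated at $(1,x,\xi)$. Thus $F$ has the form of Example 2.2. It is $2\sqrt m$-Lipschitz in each $\xi_t$, and its oscillation in each $x_t$ is at most $4a$.

By (8), the value of $F$ at a point is determined by the single leaf label $b(j(\xi))$. The same label determines a subgradient, obtained from an active term of each maximum.

For a node $v$ at depth $t-1$, let $p_\pm(v)$ be the fractions of its children with label $\pm1$. We call the labeling *regular* if

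$$b(v)\,\big(p_+(v)-p_-(v)\big)\ge\pi_t/2$$

for all such nodes and all $t=1,\dots,S$.

**Lemma 5.1.** *For a regular labeling, every $x\in[-1,1]$ with $b(\mathrm{root})\,x\le0$ satisfies $f(x)-f_*\ge2a_1^2$.*

*Proof.* The costs-to-go are

$$R_S(x_S;\xi_{<S}):=\mathbb E_{\xi_S}H,\qquad R_t(x_t;\xi_{<t}):=\mathbb E_{\xi_t}\min_{x_{t+1}}\big[G_t+R_{t+1}(x_{t+1};\xi_{\le t})\big],$$

and $f=R_1$. Call $\xi_{<t}$ *clear* if $\rho(\xi_s)\ge2a$ for all $s<t$. Put $\omega_S:=a$ and $\omega_t:=3a$ for $t<S$, and define

$$\psi_t(u):=\mathbb E\max\{u,\ \omega_t-\rho(\xi_t)\}.$$

We prove by backward induction that, for a clear history with node $v=j(\xi_{<t})$,

$$R_t(x;\xi_{<t})=p_+(v)\,\psi_t(-a_tx)+p_-(v)\,\psi_t(a_tx)+\text{(a term independent of $x$)}, \tag{9}$$

$$b(v)\,\partial_xR_t(x;\xi_{<t})\le-2a_t^2\qquad\text{for }|x|\le1. \tag{10}$$

First we show that (9) implies (10). The derivative $\psi_t'(u)=\mathbb P(\rho(\xi_t)>\omega_t-u)$ is $m$-Lipschitz. It is at least $1-4ma\ge1/2$ for $|u|\le a_t$. If $b(v)=1$, then $p_-\le1/2$ and

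$$-\frac{\partial_xR_t}{a_t}=(p_+-p_-)\,\psi_t'(-a_tx)+p_-\big(\psi_t'(-a_tx)-\psi_t'(a_tx)\big)\ge\frac{\pi_t}4-ma_t\ge2a_t .$$

The case $b(v)=-1$ is symmetric.

For $t=S$, a clear history has $a-\rho(\xi_s)\le-a$ for all $s<S$. We may therefore replace $\rho(\xi)$ by $\rho(\xi_S)$ in the maximum defining $H$. Taking the expectation gives (9).

Now let $t<S$, fix $\xi_t$, and let $b$ be the label of the child $j(\xi_{\le t})$. We claim that

$$\min_{x_{t+1}}[G_t+R_{t+1}]=\max\{-a_tb\,x_t,\ 3a-\rho(\xi_t)\}+\text{(a term independent of $x_t$)}. \tag{11}$$

- If $\rho(\xi_t)\ge2a$, the extended history is clear. By (10), $R_{t+1}$ decreases towards the endpoint $b$ at a rate of at least $2a_{t+1}^2=2a_t$. Since $G_t$ is $a_t$-Lipschitz in $x_{t+1}$, the minimizer is $x_{t+1}=b$. The identity $|b-x_t|-1=-bx_t$ gives (11).
- If $\rho(\xi_t)<2a$, then $3a-\rho(\xi_t)>a_t$. Neither $G_t$ nor the maximum in (11) depends on the decisions, so (11) holds again.

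Taking the expectation in (11) proves (9). The lemma follows from (10) with $t=1$. □

### 5.2. The information carried by one evaluation

We choose the labels by broadcasting on the tree [EKPS00]. The root label is uniform. Independently, each node at depth $t$ copies its parent's label with probability $(1+\pi_t)/2$, and takes the opposite label otherwise. The next argument is in the spirit of the data processing and composition bounds of [BGM+16] and [BB20].

**Lemma 5.2.** *Let $\pi_1,\dots,\pi_S\in(0,1/2]$ be arbitrary. If a randomized procedure adaptively reads at most $N$ leaf labels and guesses the root label with probability at least $0.65$, then*

$$N\ge\frac1{12}\prod_{t=1}^S\frac1{16\pi_t^2}.$$

*Proof.* By fixing the random seed, we may assume that the procedure is deterministic.

Consider a node $v$ at depth $t$ and any deterministic procedure that reads leaves below $v$. Let $P_\pm$ be the laws of its transcript given $b(v)=\pm1$. Put

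$$P_s:=\tfrac{1+s}2P_++\tfrac{1-s}2P_-,\qquad\Gamma:=\sum\frac{(P_+-P_-)^2}{4P_0},$$

where the sum runs over possible transcripts. Let $\nu$ be the number of labels read. We claim that

$$\Gamma\le\kappa_t\,\mathbb E_{P_0}\nu,\qquad\text{where }\kappa_t:=\prod_{i>t}16\pi_i^2. \tag{12}$$

For $t=S$, we have $\Gamma=1$ if the leaf is read and $\Gamma=0$ otherwise, so (12) holds.

Assume (12) at depth $t$. Let $v$ have depth $t-1$, and write $\pi=\pi_t$. Given $b(v)$, the subtrees of its children are independent. The log-likelihood ratio of a transcript is therefore a sum with one term for each child $u$, and that term involves only the labels read below $u$.

Condition on $b(v)=1$ and on all leaves outside the subtree of $u$. The procedure then induces a deterministic procedure below $u$. Denote the corresponding objects by $P^u_s$, $\Gamma^u$ and $\nu_u$. The induced transcript has law $P^u_\pi$, so the conditional mean of the term for $u$ is the Kullback–Leibler divergence $\mathrm{KL}(P^u_\pi\|P^u_{-\pi})$. Since $P^u_{\pm\pi}\ge P^u_0/2$,

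$$\mathrm{KL}(P^u_\pi\|P^u_{-\pi})\le\sum\frac{\pi^2(P^u_+-P^u_-)^2}{P^u_{-\pi}}\le8\pi^2\Gamma^u\le8\pi^2\kappa_t\,\mathbb E_{P^u_0}\nu_u\le\kappa_{t-1}\,\mathbb E_{P^u_\pi}\nu_u .$$

Averaging and summing over $u$ gives $\mathrm{KL}(P_+\|P_-)\le\kappa_{t-1}\mathbb E_{P_+}\nu$. The same holds with the signs exchanged. Finally, $\Gamma\le\sum(\sqrt{P_+}-\sqrt{P_-})^2$, and this sum is at most either divergence. Averaging the two bounds proves (12).

At the root, the success probability is at most $\frac12+\frac14\sum|P_+-P_-|\le\frac12(1+\sqrt\Gamma)$. Hence $\kappa_0N\ge\Gamma\ge0.09>1/12$. □

### 5.3. Lower complexity estimates

**Theorem 5.3.** *Fix $T\ge2$. Let $\delta>0$ be smaller than a constant depending on $T$, and put $m:=\lceil\log_2(1/\delta)\rceil$. Consider the problems of Example 2.2 with standard normal $\xi_t\in\Re^m$ and $\sigma=1$, in either of the following classes:*

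*(a) problems with $n=1$ and $V=1$;*

*(b) stagewise independent problems with $n\le Tm$ and $V=2Tm$.*

*Suppose that a randomized black-box method makes at most $N$ queries and finds a $\delta$-solution with probability at least $2/3$ for every problem in the class. Then*

$$N\ge\frac{c_T}{\log^{2T-1}(1/\delta)}\ \delta^{-(2-2^{2-T})}.$$

*Proof.* (a) Take $a:=(2\sqrt m\,\delta)^{2^{-S}}$, so that $a_1^2=2\sqrt m\,\delta$. For small $\delta$ we have $a\le1/(24m)$. For every labeling, the cost $F/(2\sqrt m)$ given by (8) belongs to class (a).

Draw the labels by broadcasting. By Hoeffding's inequality, the regularity condition fails at a given node with probability at most

$$\exp(-2^m\pi_1^2/8)\le\exp(-36m^2).$$

There are at most $2^{mS}$ internal nodes. For small $\delta$, the labeling is therefore regular with probability at least $0.99$.

For a regular labeling, Lemma 5.1 shows that any $x$ with $b(\mathrm{root})x\le0$ has a scaled gap of at least $a_1^2/\sqrt m=2\delta$. The sign of the method's output thus equals the root label with probability at least $2/3-0.01>0.65$. Each query can be answered by reading one leaf, so Lemma 5.2 applies. Since $a_t=a_1^{2^{1-t}}$,

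$$\prod_{t=1}^S16\pi_t^2=(2304\,m^2)^S\,(2\sqrt m\,\delta)^{\alpha_T}\le C_T\,m^{2S+1}\,\delta^{\alpha_T}.$$

This proves the bound for class (a).

(b) We store the past noise in the decisions. Append to $x_t$ a vector $z_t\in[-1,1]^{(t-1)m}$, and add dummy coordinates to reach a common dimension $n\le Tm$. Use the stage costs

$$G_t(x_t,x_{t+1},\xi_t)+\big|z_{t+1}-(z_t,\xi_t)\big|_1\quad(t<S),\qquad H\big(x_S,(z_S,\xi_S)\big).$$

After division by $2\sqrt m$, this problem belongs to class (b). One leaf still answers each query.

We check that its costs-to-go are $R_t(x_t;z_t)$. This is clear for $t=S$. The function $H$ is $1$-Lipschitz in $\xi$ for the $\ell_1$ norm, so each $R_{t+1}$ has the same property in its history. Let $\bar\xi_t$ be the projection of $\xi_t$ onto $[-1,1]^m$. Replacing $\xi_t$ by $\bar\xi_t$ leaves unchanged the maximum in the definition (8) of $H$. It therefore lowers $H$, and hence $R_{t+1}$, by exactly $|\xi_t-\bar\xi_t|_1$. Consequently,

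$$\min_{z\in[-1,1]^{tm}}\Big[\,|z-(z_t,\xi_t)|_1+R_{t+1}(x_{t+1};z)\Big]=R_{t+1}\big(x_{t+1};(z_t,\xi_t)\big).$$

Indeed, the Lipschitz property gives "$\ge$", and $z=(z_t,\bar\xi_t)$ gives equality. By backward induction the first-stage objective is the same as in (a), and the same argument applies. □

In class (b), the quantities $n$, $m$ and $V$ are logarithmic in $1/\delta$. A bound that is polynomial in them and in $\log(1/\delta)$ therefore cannot have an exponent below $\alpha_T$.

The same construction shows that the term $J_\varphi$ in (3) cannot be dropped.

**Proposition 5.4.** *Let $\delta>0$ be sufficiently small. Consider the two-stage problems of Example 2.2 with $\mathcal X_1=[-1,1]$, standard normal noise of dimension $m=\lceil2\log_2(1/\delta)\rceil$, and $\sigma=V=1$. A black-box method that estimates $f(-1)-f(1)$ within $\delta$, with probability at least $2/3$ for every such problem, needs at least $c\,\delta^{-2}/\log^3(1/\delta)$ queries in the worst case.*

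*Proof.* Use the cost $H/(2\sqrt m)$ with $S=1$ and $a=1/(24m)$. Draw the labels with the bias $\pi_1:=192\,m^{3/2}\delta$, which is at most $1/2$ for small $\delta$. By Hoeffding's inequality, $b(\mathrm{root})(p_+-p_-)\ge\pi_1/2$ with probability at least $0.99$. For $S=1$, identity (9) holds for every labeling. On this event it gives

$$b(\mathrm{root})\,\big(f(-1)-f(1)\big)\ge\frac{\pi_1}2\cdot\frac{\psi_1(a)-\psi_1(-a)}{2\sqrt m}\ge\frac{\pi_1a}{4\sqrt m}=2\delta .$$

The sign of the estimate therefore reveals the root label with probability at least $0.65$. Lemma 5.2 gives $N\ge1/(192\pi_1^2)$. □

## 6. Concluding remarks

For a fixed number of stages and under Assumption 2.1, Theorems 4.4 and 5.3 identify $2-2^{2-T}$ as the optimal black-box exponent among methods that are polynomial in the dimension. Together with Proposition 5.4, they quantify the principle behind [OS14]. In terms of worst-case exponents, solving the whole problem with on-demand accuracy is cheaper than one call to a uniformly accurate oracle for its objective.

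Both bounds follow the same square-root rule. In the algorithm, errors of size $\sqrt\epsilon$ are averaged over $1/\epsilon$ samples. In the hard problems, the decision at one stage depends on about $1/\epsilon$ decisions of the next stage, each of which is determined only at accuracy about $\sqrt\epsilon$.

The results concern the exponent of the accuracy. The factor multiplying it in Theorem 4.4 is large, grows at least exponentially with $T$, and has not been optimized. We report no numerical experiments. The lower bound applies to black-box access, and says nothing about methods that read the recourse matrices. It remains open whether a practical level method can replace Algorithm 3.2 without increasing the exponent.
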